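\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newcommand{\Normal}{{\mathcal N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\ii}{{\mathrm i}}

\DeclareMathOperator{\Image}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the central limit theorem for spectral measures of classical beta ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of Duy's law of large numbers and central limit theorem for the spectral measures of Gaussian beta ensembles with fixed $\beta>0$. Apart from the known Dirichlet law of the spectral weights, the argument is elementary. It uses no eigenvalue density, no Poincar\'e or Brascamp--Lieb inequality, and no preliminary central limit theorem for polynomials. The central limit theorem is obtained for locally Lipschitz test functions of polynomial growth. The same proof covers Wishart and MANOVA beta ensembles whose parameters, divided by the matrix size, have finite limits.

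\medskip
\noindent Mathematics Subject Classification: 60B20; 60F05.
\end{abstract}

\section{Introduction}

The Gaussian, Wishart and MANOVA beta ensembles all have tridiagonal matrix models built from independent random variables. The first two models are due to Dumitriu and Edelman \cite{DE}, and the third to Killip and Nenciu \cite{KN}. Fix $\beta>0$. In the Gaussian case the model is the Jacobi matrix
\[
	H_{n,\beta} = \begin{pmatrix}
		a_1	&b_1\\
		b_1	&a_2	&b_2\\
			&\ddots	&\ddots	&\ddots\\
			&	&b_{n-1}	&a_n
	\end{pmatrix},
	\qquad
	a_i\sim \frac{\Normal(0,2)}{\sqrt{n\beta}},\quad
	b_i\sim \frac{\chi_{(n-i)\beta}}{\sqrt{n\beta}},
\]
where the $a_i$ and $b_i$ are independent and $\chi_k$ is the chi distribution with $k$ degrees of freedom.

Two probability measures are attached to an $n\times n$ Jacobi matrix $J$ with eigenvalues $\lambda_1<\dots<\lambda_n$ and unit eigenvectors $v_1,\dots,v_n$. They are the empirical distribution and the spectral measure,
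\[
	L_n=\frac1n\sum_{i=1}^n\delta_{\lambda_i},
	\qquad
	\mu_n=\sum_{i=1}^n w_i\delta_{\lambda_i},\quad w_i=v_i(1)^2 .
\]
With the notation $\langle\mu,f\rangle=\int f\,d\mu$, we have $\langle L_n,f\rangle=n^{-1}\tr f(J)$ and $\langle\mu_n,f\rangle=f(J)(1,1)$. The construction of the three models in \cite{DE,KN} gives the following property (see \cite[Theorem~2.12]{DE} for $H_{n,\beta}$). It is the only result of random matrix theory that we use.
\begin{itemize}
	\item[(D)] The vector $(w_1,\dots,w_n)$ is independent of the eigenvalues and has the symmetric Dirichlet distribution with parameter $\beta/2$. That is, it has the law of $(g_1,\dots,g_n)/\sum_j g_j$ for i.i.d.\ $g_j\sim\chi^2_\beta$.
\end{itemize}

Gaussian fluctuations of $f(J)(1,1)$ were found by Lytova and Pastur \cite{LP} for the classical Gaussian matrices. For general $\beta$, Dette and Nagel \cite{DN} treated the moments of $\mu_n$, and Duy \cite{Duy} treated functions with a continuous derivative of polynomial growth. Our aim is a simpler proof of Duy's main theorem \cite[Theorem~1.1]{Duy}, in the following slightly stronger form. Write $sc$ for the semicircle distribution $(2\pi)^{-1}\sqrt{4-x^2}\,dx$ on $[-2,2]$, and $\Var_\mu[f]=\langle\mu,f^2\rangle-\langle\mu,f\rangle^2$. Matrices of different sizes may be coupled in any way.

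\begin{theorem}\label{thm:main}
Let $\beta>0$ be fixed and let $\mu_n$ be the spectral measure of $H_{n,\beta}$. The following hold as $n\to\infty$.
\begin{itemize}
	\item[\rm(i)] Almost surely, $\langle\mu_n,f\rangle\to\langle sc,f\rangle$ for every continuous $f\colon\R\to\R$.
	\item[\rm(ii)] If $f\colon\R\to\R$ is locally Lipschitz and of polynomial growth, then
	\[
		\sqrt{\frac{n\beta}{2}}\,\big(\langle\mu_n,f\rangle-\E[\langle\mu_n,f\rangle]\big)\dto\Normal(0,\Var_{sc}[f]).
	\]
	In particular, this holds if $f$ has a continuous derivative of polynomial growth.
\end{itemize}
\end{theorem}

The proof of (ii) in \cite{Duy} begins with polynomials, by linearizing in the matrix entries, and identifies the limit variance through uniform integrability and (D). It then passes to general $f$ by approximation. This requires a bound on $\Var[\langle L_n,f\rangle]$, which comes from the Brascamp--Lieb inequality \cite{BL} and a Hessian estimate for the eigenvalue density.

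The shortest earlier route known to us goes through the work of Nagel \cite[Theorem~2.1]{Nagel}. He writes
\[
	\langle\mu_n,f\rangle-\E[\langle\mu_n,f\rangle]
	=\langle\mu_n-L_n,f\rangle+\big(\langle L_n,f\rangle-\E[\langle L_n,f\rangle]\big)
\]
and, for bounded continuous $f$, finds the Gaussian limit of the first term by conditioning on the eigenvalues. His argument works for every $\beta>0$, and we reproduce a version of it. The convergence of $L_n$ and the control of the second term are hypotheses of his theorem. They can be supplied by the semicircle law together with either a central limit theorem for linear statistics \cite{Johansson,Trinh} or a Poincar\'e-type inequality \cite{DP,Duy}.

The point of this paper is that none of these inputs is needed. For Lipschitz $f$, changing a matrix entry by $t$ changes $\tr f(J)$ by $O(|t|)$, because a rank-one perturbation moves all eigenvalues in the same direction. The matrix $H_{n,\beta}$ has only $2n-1$ independent entries, each of variance $O(1/n)$. Resampling them one at a time therefore gives $\Var[\tr f(H_{n,\beta})]=O(1)$. This one estimate disposes of the second term and, with (i), also gives the convergence of $L_n$. Its two ingredients are classical: they are easy cases of the inequalities of Lidskii (see \cite[Chapter~III]{Bhatia}) and Efron--Stein \cite{ES}, and we prove each in a few lines. Combining low-rank perturbations with martingale bounds is itself a familiar way to study empirical distributions; see, for example, \cite{Delyon,GL}.

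Since no convexity is involved, the Wishart and MANOVA analogues (Theorems~\ref{thm:Wishart} and~\ref{thm:MANOVA}) need fewer restrictions than in \cite{Duy}. The limiting aspect ratio of the Wishart ensemble may equal $1$. The MANOVA exponents need not be positive, their sum need not diverge, and their ratios to $n$ may converge at any rate.

Section~2 proves a general theorem. Section~3 checks its hypotheses for $H_{n,\beta}$, which completes the proof of Theorem~\ref{thm:main}. The other two ensembles are treated in Sections~4 and~5.

\section{Limit theorems for spectral measures of random Jacobi matrices}

Let $J_n$ be an $n\times n$ Jacobi matrix which is a function of finitely many independent random variables $\xi_1,\xi_2,\dots$ (depending on $n$). Let $J_n^{(k)}$ be the matrix obtained when $\xi_k$ is replaced by an independent copy, and set
\[
	V_n=\sum_k\E\Big[\big|J_n-J_n^{(k)}\big|_1^2\Big],
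	\qquad\text{where } |M|_1=\sum_{i,j}|M(i,j)|.
\]
We write $\|M\|$ for the operator norm and $\Lip(f)$ for the Lipschitz constant.

\begin{lemma}\label{lem:variance}
For every bounded Lipschitz function $f$,
\[
	\Var[\tr f(J_n)]\le \Lip(f)^2\,V_n.
\]
\end{lemma}

\begin{proof}
We first show that real symmetric matrices $M,M'$ satisfy
\begin{equation}\label{trace}
	|\tr f(M)-\tr f(M')|\le\Lip(f)\,|M-M'|_1.
\end{equation}
Add $t\,vv^\top$ to a symmetric matrix, where $v$ is a unit vector. By the min-max principle the ordered eigenvalues all move in the same direction, and their displacements add up to $t$, the change in the trace. So this step changes $\tr f$ by at most $\Lip(f)|t|$. Adding $t$ to a diagonal entry is one such step. Adding $t$ to the entries $(i,j)$ and $(j,i)$ is two, since $e_ie_j^\top+e_je_i^\top=v_+v_+^\top-v_-v_-^\top$ with $v_\pm=(e_i\pm e_j)/\sqrt2$. This proves \eqref{trace}.

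Now let $F=\tr f(J_n)$ and $F^{(k)}=\tr f(J_n^{(k)})$. Then $F-\E[F]$ is the sum of the orthogonal martingale differences
\[
	\E[F\mid\xi_1,\dots,\xi_k]-\E[F\mid\xi_1,\dots,\xi_{k-1}]
	=\E[F-F^{(k)}\mid\xi_1,\dots,\xi_k].
\]
Jensen's inequality and \eqref{trace} give $\Var[F]\le\sum_k\E[(F-F^{(k)})^2]\le\Lip(f)^2V_n$.
\end{proof}

Besides (D), we make three assumptions.
\begin{itemize}
	\item[(A1)] Each entry of $J_n$ converges almost surely to the corresponding entry of a bounded, nonrandom, semi-infinite Jacobi matrix $J_\infty$.
	\item[(A2)] There are $K,c>0$ such that $\Prob(\|J_n\|>t)\le 2ne^{-cnt}$ for all large $n$ and all $t\ge K$.
	\item[(A3)] $V_n=o(n)$.
\end{itemize}
Let $\mu_\infty$ be the spectral measure of $J_\infty$, that is, the probability measure on $[-\|J_\infty\|,\|J_\infty\|]$ with moments $J_\infty^k(1,1)$.

\begin{theorem}\label{thm:general}
Assume {\rm(D)} with a fixed $\beta>0$, and {\rm(A1)--(A3)}. Then both parts of Theorem~{\rm\ref{thm:main}} hold for the spectral measure $\mu_n$ of $J_n$, with $\mu_\infty$ in place of $sc$.
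\end{theorem}

\begin{proof}
Enlarge $K$ so that $\|J_\infty\|\le K$.

(i) We start from the moments, as in \cite{Duy}. For large $n$, the moment $\langle\mu_n,x^k\rangle=J_n^k(1,1)$ is a fixed polynomial in finitely many entries. By (A1), almost surely all moments of $\mu_n$ converge to those of $\mu_\infty$. By (A2) and the Borel--Cantelli lemma, almost surely $\mu_n$ is supported in $[-K,K]$ for all large $n$. The Weierstrass theorem gives (i).

(ii) Let $\tilde f$ agree with $f$ on $[-K,K]$ and be constant on $(-\infty,-K]$ and on $[K,\infty)$. Then $|f(x)-\tilde f(x)|\le C|x|^d\mathbf 1_{\{|x|>K\}}$ for some $C,d>0$, so by (A2),
\[
	\E\big[|\langle\mu_n,f-\tilde f\rangle|\big]
	\le 2Cn\sum_{j\ge0}(K+j+1)^d e^{-cn(K+j)}=o(n^{-1/2}).
\]
We may therefore assume that $f$ is bounded and Lipschitz.

Let $h$ be any bounded Lipschitz function. Property (D) gives $\E[\langle\mu_n,h\rangle]=\E[\langle L_n,h\rangle]$, so Lemma~\ref{lem:variance} and (A3) show that
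\begin{equation}\label{negligible}
	\sqrt n\,\big(\langle L_n,h\rangle-\E[\langle\mu_n,h\rangle]\big)\to0\quad\text{in }L^2.
\end{equation}
Also $\E[\langle\mu_n,h\rangle]\to\langle\mu_\infty,h\rangle$ by (i) and bounded convergence. Put $y_i=f(\lambda_i)-\langle L_n,f\rangle$. Taking $h=f$ and $h=f^2$, we get
\[
	s_n^2:=\frac1n\sum_{i=1}^n y_i^2=\langle L_n,f^2\rangle-\langle L_n,f\rangle^2\to\Var_{\mu_\infty}[f]
	\quad\text{in probability.}
\]

By \eqref{negligible}, it remains to treat $\langle\mu_n-L_n,f\rangle=\sum_i w_iy_i$. Here we follow \cite{Nagel}. Take the $g_i$ of (D) independent of the eigenvalues, and let $Z_i=(g_i-\beta)/\sqrt{2\beta}$, which has mean $0$ and variance $1$. Since $\sum_i y_i=0$,
\[
	\sqrt{\frac{n\beta}{2}}\sum_{i=1}^n w_iy_i
	\overset{d}{=}\frac{n\beta}{g_1+\dots+g_n}\,S_n,
	\qquad S_n=\frac1{\sqrt n}\sum_{i=1}^n y_iZ_i.
\]
The factor in front of $S_n$ tends to $1$ by the law of large numbers. The characteristic function of $Z_1$ satisfies $\varphi(u)=\exp(-u^2/2+O(|u|^3))$ near $0$, and $|y_i|\le2\sup|f|$. Hence, for fixed $t\in\R$,
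\[
	\E\big[e^{\ii tS_n}\mid\lambda_1,\dots,\lambda_n\big]
	=\prod_{i=1}^n\varphi\Big(\frac{ty_i}{\sqrt n}\Big)
	=\exp\Big(-\frac{t^2s_n^2}{2}+O(n^{-1/2})\Big),
\]
with a nonrandom bound on the error. Bounded convergence gives $S_n\dto\Normal(0,\Var_{\mu_\infty}[f])$, and Slutsky's theorem gives (ii).
\end{proof}

\section{Gaussian beta ensembles}

The assumptions will be checked with three standard facts about the chi-squared distribution.

\begin{lemma}\label{lem:chi}
Let $X\sim\chi_k^2$, where $k>0$.
\begin{itemize}
	\item[\rm(i)] If $X_n\sim\chi^2_{k_n}$ and $k_n/n\to\kappa\in[0,\infty)$, then $\sum_n\Prob(|X_n/n-\kappa|>\varepsilon)<\infty$ for every $\varepsilon>0$. In particular, $X_n/n\to\kappa$ almost surely.
	\item[\rm(ii)] If $k\le N$ and $t\ge4$, then $\Prob(X>tN)\le e^{-tN/8}$.
	\item[\rm(iii)] $\Var[\sqrt X]\le2$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (i) and (ii) follow from Markov's inequality, using $\E[(X-k)^4]=12k^2+48k$ and $\E[e^{X/4}]=2^{k/2}\le e^{tN/8}$, respectively. For (iii), note that $\E[(\sqrt X-\sqrt k)^2]\le\E[(X-k)^2]/k=2$.
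\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:main}}]
We apply Theorem~\ref{thm:general}, taking the $a_i$ and $b_i$ as the independent variables. Note that $n\beta a_i^2/2\sim\chi_1^2$ and $n\beta b_i^2\sim\chi^2_{(n-i)\beta}$.

(A1) By Lemma~\ref{lem:chi}(i), $a_i\to0$ and $b_i\to1$ almost surely for each $i$. Call the limit matrix $J_{free}$. The Chebyshev polynomials $U_j(2\cos\theta)=\sin((j+1)\theta)/\sin\theta$, $j\ge0$, are orthonormal in $L^2(sc)$ and satisfy $xU_j=U_{j-1}+U_{j+1}$, with $U_{-1}=0$ and $U_0=1$. Thus $J_{free}$ is the matrix of multiplication by $x$ in this basis, and $\mu_\infty=sc$.

(A2) Let $n\beta\ge1$ and $t\ge16$. If the $2n-1$ chi-squared variables above are all at most $tn\beta$, then the absolute row sums give $\|H_{n,\beta}\|\le(\sqrt2+2)\sqrt t\le t$. By Lemma~\ref{lem:chi}(ii), $\Prob(\|H_{n,\beta}\|>t)\le2ne^{-n\beta t/8}$.

(A3) By Lemma~\ref{lem:chi}(iii),
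\[
	V_n=2\sum_{i=1}^n\Var[a_i]+8\sum_{i=1}^{n-1}\Var[b_i]\le\frac{20}{\beta}.\qedhere
\]
\end{proof}

\section{Wishart beta ensembles}

For real $m>n-1$, take independent random variables
\[
	c_i\sim\frac{\chi_{(m-i+1)\beta}}{\sqrt{m\beta}}\quad(1\le i\le n),
	\qquad
	d_i\sim\frac{\chi_{(n-i)\beta}}{\sqrt{m\beta}}\quad(1\le i\le n-1),
\]
and put $d_0=d_n=0$. The Wishart model of \cite{DE} is the Jacobi matrix $J_n$ with entries $a_i=c_i^2+d_{i-1}^2$ and $b_i=c_id_i$.

The next lemma serves only to identify the limit measures in this section and the next. It is the usual Stieltjes transform computation, also used in \cite{Duy}.

\begin{lemma}\label{lem:density}
Let $J_\infty$ have diagonal $(A_1,A,A,\dots)$ and off-diagonal $(B_1,B,B,\dots)$, with $B_1,B>0$. On $(A-2B,A+2B)$ its spectral measure has density
\[
	\frac{\sqrt{4B^2-(x-A)^2}}{2\pi Q(x)},
	\qquad
	Q(x)=\frac{B^2}{B_1^2}(x-A_1)^2-(x-A_1)(x-A)+B_1^2.
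\]
\end{lemma}

\begin{proof}
For $\Image z>0$, let $G(z)=(z-J_\infty)^{-1}(1,1)$, and let $G_0$ be the same function for $A+BJ_{free}$. The Schur complement formula gives
\[
	1/G=z-A_1-B_1^2G_0,\qquad 1/G_0=z-A-B^2G_0.
\]
Since $\Image G_0<0$, the second equation shows that $G_0$ extends continuously to $x=A+2B\cos\theta$, $0<\theta<\pi$, with value $e^{-\ii\theta}/B$. The first then gives $-\Image G(x)=B\sin\theta/Q(x)$, and Stieltjes inversion yields the claim.
\end{proof}

To see that there is no further mass, we use the elementary integral
\begin{equation}\label{mass}
	\int_{(r-s)^2}^{(r+s)^2}\frac{\sqrt{4r^2s^2-(x-r^2-s^2)^2}}{2\pi x}\,dx=\min(r^2,s^2),\qquad r,s>0.
\end{equation}

\begin{theorem}\label{thm:Wishart}
Let $\beta>0$ be fixed, and let $m=m(n)>n-1$ satisfy $n/m\to\gamma\in(0,1]$. Then both parts of Theorem~{\rm\ref{thm:main}} hold for the Wishart model, with $sc$ replaced by the Marchenko--Pastur distribution
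\[
	\frac{\sqrt{4\gamma-(x-1-\gamma)^2}}{2\pi\gamma x}\,dx,\qquad|x-1-\gamma|<2\sqrt\gamma.
\]
\end{theorem}

\begin{proof}
(A1) By Lemma~\ref{lem:chi}(i), $c_i\to1$ and $d_i\to\sqrt\gamma$ almost surely. Lemma~\ref{lem:density} applies with $A_1=1$, $A=1+\gamma$ and $B_1=B=\sqrt\gamma$, so that $Q(x)=\gamma x$. The resulting density has mass $1$ by \eqref{mass}, and so it accounts for all of $\mu_\infty$.

(A2) We have $\|J_n\|\le4\max_i\max(c_i^2,d_i^2)$. For $t\ge16$, Lemma~\ref{lem:chi}(ii) gives $\Prob(\|J_n\|>t)\le2ne^{-m\beta t/32}$, and $m\ge n/2$ when $n\ge2$.

(A3) Let $\xi$ be one of $c_i,d_i$, and let $\eta$ be the other. Replacing $\xi$ by an independent copy $\xi'$ changes $J_n$ by $|\xi^2-\xi'^2|+2\eta|\xi-\xi'|$ in the norm $|\cdot|_1$. Here $\E[\eta^2]\le1$, and both $\Var[\xi^2]$ and $\Var[\xi]$ are at most $2/(m\beta)$. The mean square change is thus at most $40/(m\beta)$, and $V_n\le80n/(m\beta)=O(1)$.
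\end{proof}

\section{MANOVA beta ensembles}

For $a,b>-1$, take independent random variables $p_1,\dots,p_{2n-1}$ with
\[
	p_k\sim\begin{cases}
		{\rm Beta}\big(\frac{2n-k-1}{4}\beta+a+1,\ \frac{2n-k-1}{4}\beta+b+1\big),&k\text{ odd},\\[2pt]
		{\rm Beta}\big(\frac{2n-k}{4}\beta,\ \frac{2n-k-2}{4}\beta+a+b+2\big),&k\text{ even},
	\end{cases}
\]
and put $p_{-1}=p_0=0$. The MANOVA model of \cite{KN}, normalized to have its eigenvalues in $[0,1]$, is the Jacobi matrix $J_n$ with entries
\begin{align*}
	a_i&=p_{2i-2}(1-p_{2i-3})+p_{2i-1}(1-p_{2i-2}),\\
	b_i&=\sqrt{p_{2i-1}(1-p_{2i-2})\,p_{2i}(1-p_{2i-1})}.
\end{align*}

\begin{theorem}\label{thm:MANOVA}
Let $\beta>0$ be fixed. Let $a=a(n)>-1$ and $b=b(n)>-1$ satisfy $2a/(n\beta)\to\kappa_a$ and $2b/(n\beta)\to\kappa_b$, where $\kappa_a,\kappa_b\in[0,\infty)$. Put
\[
	v=\frac1{2+\kappa_a+\kappa_b},\qquad u=(1+\kappa_a)v,\qquad
	u_\pm=\Big(\sqrt{u(1-v)}\pm\sqrt{v(1-u)}\Big)^2.
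\]
Then both parts of Theorem~{\rm\ref{thm:main}} hold for the MANOVA model, with $sc$ replaced by the Kesten--McKay distribution
\[
	\frac{\sqrt{(x-u_-)(u_+-x)}}{2\pi v\,x(1-x)}\,dx,\qquad u_-<x<u_+.
\]
In particular, part {\rm(ii)} holds for every Lipschitz function on $[0,1]$.
\end{theorem}

\begin{proof}
(A1) For fixed $k$, the variable $p_k$ has the law of $X/(X+Y)$, where $X$ and $Y$ are independent chi-squared variables whose degrees of freedom are asymptotic to positive multiples of $n$. By Lemma~\ref{lem:chi}(i), the probabilities that $p_k$ deviates by more than $\varepsilon$ from $u$ (for odd $k$) or from $v$ (for even $k$) are summable in $n$. So (A1) holds, with a limit as in Lemma~\ref{lem:density} and
\[
	A_1=u,\quad A=u(1-v)+v(1-u),\quad B_1^2=uv(1-u),\quad B^2=(1-v)B_1^2.
\]
These values give $A\pm2B=u_\pm$ and $Q(x)=vx(1-x)$. To find the mass of the density, write $1/(x(1-x))=1/x+1/(1-x)$ and note that $1-A=uv+(1-u)(1-v)$. Since $v\le u\le1-v$, two applications of \eqref{mass} give the mass $(v(1-u)+uv)/v=1$.

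(A2) This holds because $\|J_n\|\le1$.

(A3) Suppose that $p_k$ changes by an amount $\delta\in[0,1]$ in absolute value. At most two of the $a_i$ and two of the $b_i^2$ change, each by at most $\delta$. Hence $|J_n-J_n^{(k)}|_1\le2\delta+4\sqrt\delta\le6\sqrt\delta$. The variance of ${\rm Beta}(x,y)$ is at most $1/(4(x+y+1))$, and the parameters of $p_k$ have sum at least $(2n-k-1)\beta/2$. Therefore
\[
	V_n\le36\sum_{k=1}^{2n-1}\sqrt{2\Var[p_k]}\le36\sum_{j=0}^{2n-2}\Big(1+\frac{j\beta}{2}\Big)^{-1/2}=O(\sqrt n).\qedhere
\]
\end{proof}

\begin{remark}
For polynomial $f$, the central limit theorems in \cite{Duy} are also stated with the centering $\langle\mu_\infty,f\rangle$. In the Gaussian case this form follows at once. For large $n$, the quantity $\langle\mu_n,f\rangle$ is a fixed polynomial in finitely many of the independent variables $a_i$ and $b_i^2$, and each moment of these variables is within $O(1/n)$ of its limit. Thus $\E[\langle\mu_n,f\rangle]=\langle sc,f\rangle+O(1/n)$. The same argument with $c_i^2,d_i^2$, or with the $p_k$, allows this centering in the other two ensembles, provided that $n/m-\gamma$, respectively $2a/(n\beta)-\kappa_a$ and $2b/(n\beta)-\kappa_b$, are $o(n^{-1/2})$.
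\end{remark}

\end{document}
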